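# Sharp Size Laws for Smoothed Weighted Ensembling via Multiscale Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothed weighted ensemble (SWEEN) of $O(\varepsilon^{-4})$ candidates is known to come within $\varepsilon$ of the certified robustness of a given mixture. However, the constant in this bound is exponential in the squared diameter of the input space. We determine how many candidates are needed when no dependence on the diameter is allowed. For the unclipped average certified radius, one candidate suffices with two classes. With $M\ge3$ classes and noise level $\sigma$, the necessary and sufficient number is
$$\exp\Big((1+o(1))\frac{\log^2(\sigma/\varepsilon)}{2\log\frac{M}{M-1}}\Big).$$
For general nondecreasing $1$-Lipschitz robustness indices it is $\exp(\Theta_M((\sigma/\varepsilon)^{2/3}))$, and clipping the radius at the diameter already forces this many. The lower bounds allow any choice of candidates and weights. The upper bounds are attained by equally weighted random subsamples of a suitable size.

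## 1 Introduction

Randomized smoothing turns a base classifier into one with a certified $\ell_2$ radius (Lecuyer et al., 2019; Cohen et al., 2019). Liu et al. (2020) proposed smoothing a weighted average of candidate models, and called the result a SWEEN model. They measure its quality by the $\gamma$-robustness index, which is the expectation of a function $\gamma$ of the certified radius. For Lipschitz $\gamma$, the proof of their Lemma 1 shows that $O(\varepsilon^{-4})$ random candidates suffice to come within $\varepsilon$ of a given mixture.

That proof treats the index as a Lipschitz function of the class probabilities, and its bound contains the fourth power of the Lipschitz constant. For the average certified radius on a domain of diameter $D$, the constant grows like $e^{D^2/2\sigma^2}$. On $[0,1]^{3072}$ with $\sigma=1$, the bound therefore contains a factor $e^{6144}$.

In this paper we ask whether a polynomial guarantee survives without this factor. There is a reason to hope so. The radius is steep where the classifier is nearly certain, and there it is convex in the probability of the true class, so sampling fluctuations can help. We show that this effect settles the two-class case. With more classes it competes against fluctuations of the runner-up class, and the outcome is a quasi-polynomial law.

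The paper makes three contributions.

1. We compute exactly how much a mixture can gain over its best candidate in unclipped average certified radius (Proposition 1).
2. We find the worst-case gap between a mixture and the best ensemble of $K$ candidates, including the constant in the exponent (Theorem 2).
3. For nondecreasing Lipschitz indices, we show that the gap has order $(\log K)^{-3/2}$ (Theorem 3). Both upper bounds extend to randomly drawn candidates (Corollary 1).

## 2 Related Work

**Ensembles in randomized smoothing.** The closest work is Liu et al. (2020), whose model and index we use. Horváth et al. (2022) explain ensemble gains by variance reduction, taking the argmax before smoothing. L. Liu et al. (2023) extend that analysis to mixed and weighted ensembles. Yang et al. (2022) give robustness conditions in terms of gradient diversity and confidence margins, and Sadig et al. (2026) compare aggregation rules. Sun et al. (2025) show that the average certified radius is very sensitive to easy inputs, which is also the source of the difficulty here. We know of no earlier diameter-free guarantee for the index, and of no superpolynomial lower bound on the ensemble size.

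**Sparse approximation of mixtures.** Approximating a mixture by a random subsample is Maurey's method (Pisier, 1981; Rahimi and Recht, 2008). It gives $O(\varepsilon^{-2})$ candidates for Lipschitz objectives, but retains the Lipschitz constant. Mattei and Garreau (2023) study how the convexity of a loss determines whether larger ensembles are better. Our upper bounds remove the Lipschitz constant by averaging over widely separated subsample sizes.

**Probabilistic tools.** We use an identity of Spitzer (1956) and affine hashing in the manner of Carter and Wegman (1979). One lower bound draws on the observation of Feller (1945) that sample means of barely integrable variables can typically fall short of their expectation.

## 3 Preliminaries

**Notation.** There are $M\ge2$ classes. Put $m=M-1$ and $\beta=M/(M-1)$. Let $\Delta_K$ be the probability simplex in $\mathbb R^K$, and $\Delta=\Delta_M$. Let $\Phi$ be the standard Gaussian CDF and $\psi(s)=\Phi^{-1}(1-s)$. A subscript $+$ denotes the positive part, $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$, and logarithms are natural. Data $(x,y)$ follow a distribution $\mathcal D$, with inputs in a set $\mathcal X\subset\mathbb R^d$ of finite diameter $D$.

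**Randomized smoothing.** A candidate is a function $f(\cdot;\theta):\mathbb R^d\to\Delta$, jointly measurable in $x$ and $\theta\in\Theta$. Its smoothed function is $g(x;\theta)=\mathbb E_{\xi\sim\mathcal N(0,\sigma^2I)}f(x+\xi;\theta)$. For $z\in\Delta$ and a label $y$, which we suppress, let
$$Q(z)=\sum_{j\ne y}z_j,\qquad V(z)=\max_{j\ne y}z_j,\qquad \rho(z)=\tfrac12\big[\psi(Q(z))+\psi(V(z))\big]_+ .$$

**Theorem 1** (Cohen et al., 2019; for probability functions, Salman et al., 2019 and Zhai et al., 2020). *The classifier induced by a smoothed function $g$ predicts $y$ throughout the open $\ell_2$ ball of radius $\sigma\rho(g(x))$ around $x$.*

**Robustness criteria.** The unclipped average certified radius (ACR) and the $\gamma$-robustness index of Liu et al. (2020) are
$$\mathcal A(g)=\mathbb E_{\mathcal D}\,\sigma\rho(g(x)),\qquad \mathcal I_\gamma(g)=\mathbb E_{\mathcal D}\,\gamma\big(\min\{\sigma\rho(g(x)),D\}\big).$$
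For $\gamma(r)=r$ we call $\mathcal I_\gamma$ the clipped ACR.

## 4 The size of SWEEN models

This section states the results. All proofs are in Appendix A.

### 4.1 Overview

A *mixture* is a function $\phi=\int g(\cdot;\theta)\,d\nu(\theta)$, where $\nu$ is a probability measure on $\Theta$. Let $\mathscr S_K$ be the set of SWEEN models $\sum_{k=1}^Kw_kg(\cdot;\theta_k)$ with $w\in\Delta_K$ and $\theta_k\in\Theta$.

**Definition 1** (Worst-case gaps). Let
$$G_M(K)=\frac1\sigma\sup\Big[\mathcal A(\phi)-\sup_{\hat\phi\in\mathscr S_K}\mathcal A(\hat\phi)\Big],\qquad G^{\rm Lip}_M(K)=\frac1\sigma\sup\Big[\mathcal I_\gamma(\phi)-\sup_{\hat\phi\in\mathscr S_K}\mathcal I_\gamma(\hat\phi)\Big].$$
The outer suprema range over all dimensions, input sets, data distributions, candidate families and mixtures. The first requires $\mathcal A(\phi)<\infty$. The second also ranges over nondecreasing $1$-Lipschitz $\gamma$.

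By rescaling, neither gap depends on $\sigma$. The case $K=1$ measures the largest possible benefit of ensembling.

**Proposition 1.** *For every $M\ge2$,*
$$G_M(1)=\tfrac12\,\Phi^{-1}\Big(1-\frac1{2(M-1)}\Big).$$
*In particular, $G_2(K)=0$ for all $K$.*

The proof also shows that, for every $M$, no mixture beats its best candidate in the average of the one-sided radius $\sigma\Phi^{-1}(g_y(x))_+$. Taking the argmax of an ensemble before smoothing does not produce a mixture, so these limits do not apply to that construction.

### 4.2 Average certified radius

**Theorem 2.** *Fix $M\ge3$. As $K\to\infty$,*
$$G_M(K)=\exp\Big(-(1+o(1))\sqrt{2\log\tfrac M{M-1}\cdot\log K}\Big).$$
*The lower bound holds on instances with $d=1$ where clipping has no effect. The upper bound also holds for the clipped ACR whenever $\sigma\rho(\phi(x))\le D-\sigma$ almost surely.*

Informally, the constant arises as follows. Suppose that the $m$ wrong classes are tied under the mixture, and that a small fraction $a$ of one class's probability comes from rare, very bad candidates. Some of these candidates occasionally enter the subsample and raise the runner-up probability, at a cost proportional to their mass. Others are so rare that the subsample effectively omits them. This lowers the total error, but earns only $1/m$ as much per unit mass.

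The net loss stays positive at every ensemble size if the remaining mass $a$ shrinks by a factor slightly above $1+1/m$ whenever the size grows by a factor $1/a$. Reaching $a=\beta^{-n}$ then takes about $\beta^{n^2/2}$ candidates.

### 4.3 General robustness indices

A flat part of $\gamma$ can remove the reward for omitting bad candidates. The rate then changes.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $M\ge2$ and all $K\ge K_0(M)$,*
$$\frac{c}{(\log K)^{3/2}}\le G_M^{\rm Lip}(K)\le\frac{4\pi^2(M-1)}{(\log K)^{3/2}}.$$
*The lower bound holds for the clipped ACR, with $\phi$ a uniform mixture of fewer than $16K$ candidates.*

Monotonicity of $\gamma$ cannot be dropped. Take $\sigma=1$, two classes and $N$ equally likely inputs far apart, and let candidate $\theta$ err exactly on the Voronoi cell of input $\theta$. The uniform mixture has radius $\psi(1/N)$ everywhere. A model in $\mathscr S_K$ has radius above $\psi(1/N)+1$ at $N-K$ of the inputs. For $\gamma(r)=(1-|r-\psi(1/N)|)_+$, the gap is at least $1-K/N$.

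### 4.4 Random candidates

Liu et al. (2020) draw candidates independently from a distribution $p$, and compare with mixtures of bounded density relative to $p$. Our bounds carry over to this setting.

**Corollary 1.** *Suppose $d\nu/dp\le B$, and let $0<\eta<1$. With probability at least $1-\eta$, a pool of $B\log(e/\eta)\,K_\varepsilon$ candidates drawn from $p$ contains an equally weighted subensemble that loses at most $\varepsilon$ against $\phi$. As $\varepsilon/\sigma\to0$, one may take:*

- *$K_\varepsilon=\exp\big((1+o(1))\log^2(\sigma/\varepsilon)/(2\log\beta)\big)$ for $\mathcal A$, when $M\ge3$ and $\mathcal A(\phi)<\infty$;*
- *$K_\varepsilon=\exp\big(O_M((\sigma/\varepsilon)^{2/3})\big)$ for $\mathcal I_\gamma$, when $\gamma$ is nondecreasing and $1$-Lipschitz.*

By Theorems 2 and 3, both dependences on $\varepsilon$ are optimal already for $B=1$.

## 5 Conclusions

Polynomial size guarantees for SWEEN models must depend on the diameter, except for the unclipped two-class ACR. Without that dependence, the required size is quasi-polynomial for the multiclass ACR and stretched exponential for the clipped ACR.

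These are asymptotic worst-case statements about exact class probabilities. The hard instances have error probabilities polynomially small in $K$, and we make no claim that trained networks resemble them. For fixed $D/\sigma$, polynomial bounds still take over as $\varepsilon\to0$. The dependence on $M$ in Theorem 3 remains open.

## Appendix A: Proofs

Throughout, $\sigma=1$.

### A.1 Estimates for the radius

Let
$$R(a)=\frac{1-\Phi(a)}{\Phi'(a)}=\int_0^\infty e^{-at-t^2/2}dt,\qquad \mu(s)=R(\psi(s)).$$
The function $R$ is decreasing. For $a>0$, the function $aR(a)=\int_0^\infty e^{-t-t^2/(2a^2)}dt$ is increasing and lies in $[1-a^{-2},1]$. We use the following standard facts:

- $\mu$ is increasing, $\mu(1/2)=\sqrt{\pi/2}$, and $\psi'(s)=-\mu(s)/s$.
- $\mu(s)\le1/\psi(s)$ for $s<1/2$, and $\mu(s)\sim1/\psi(s)\sim(2\log(1/s))^{-1/2}$ as $s\to0$.
- $\psi_+$ is convex on $[0,1]$.

Define $\kappa(t)=t$ for $t\le0$ and $\kappa(t)=\min\{t,2\log(1+t)\}$ for $t\ge0$. It is increasing. On $[0,\infty)$ it is concave with $\kappa(0)=0$, and hence subadditive.

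**Lemma 1.**

*(a) For $s,t\in(0,1)$, $\ \psi(s)-\psi(t)\ge\mu(s)\log(t/s)$.*

*(b) For $0<s<1/2$ and $t\in[0,1]$, $\ \psi(s)-\psi_+(t)\le\mu(s)\,\kappa(t/s-1)$.*

*Proof.* We have $\log(t/s)=\int_{\psi(t)}^{\psi(s)}du/R(u)$. Since $1/R$ is increasing, (a) follows.

For (b), the tangent to $\psi_+$ at $s$ gives the bound $\mu(s)(t/s-1)$. If $t\ge s$, put $a=\psi(s)$ and $b=\psi_+(t)$. Since $uR(u)\le aR(a)$ on $[0,a]$,
$$\log\frac ts\ge\int_b^a\frac{u\,du}{aR(a)}\ge\frac{a-b}{2\mu(s)}.\qquad\square$$

**Lemma 2.** *Let $z,z'\in\Delta$, $q=Q(z)$ and $v=V(z)>0$.*

*(a) $\rho(z)-\rho(z')\le2\|z-z'\|_2/v^2$.*

*(b) There is $v_0=v_0(M)\in(0,\frac1{2m})$ such that, if $v\le v_0$,*
$$\rho(z)-\rho(z')\le\frac{\mu(q)}2\,\kappa\Big(\frac{Q(z')}q-1\Big)+\frac{\mu(v)}2\,\kappa\Big(\Big(\frac{V(z')}v-1\Big)_+\Big).\tag{1}$$
*Moreover, the right side of (1) exceeds $-1$.*

*Proof.* (a) We may assume $\rho(z)>0$. Then $z_y>v$, so $v<1/2$ and $q\in[v,1-v]$. Put $t=\|z-z'\|_2$, and note that $Q$ and $V$ each change by at most $t$.

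If $t\le v/2$, both stay in $[v/2,1-v/2]$, where $|\psi'|\le3/v\le2/v^2$. If $t>v/2$, then $\rho(z)\le\psi(v)\le1/v\le2t/v^2$.

(b) Here $q\le mv<1/2$. If $Q(z')\le1/2$, apply Lemma 1(b) to both terms of $\rho$.

Otherwise $V(z')\ge1/(2m)$. Lemma 1(b) gives $\psi(q)\le\mu(q)\kappa(Q(z')/q-1)$. Since $\rho(z')\ge0$, it remains to check that $\psi(v)\le\mu(v)\kappa(\frac1{2mv}-1)$. Put $a=\psi(v)$. As $v\to0$,
$$\kappa\Big(\frac1{2mv}-1\Big)=2\log\frac1{2mv}=a^2+2\log a+O_M(1),\qquad\mu(v)\ge\frac{1-a^{-2}}a.$$
The product is at least $a$ for small $v$.

Finally, the right side of (1) is at least $-\mu(q)/2>-1$. $\square$

**Subsampling notation.** Let $\hat\phi_k$ be the average of $k$ smoothed candidates drawn independently from $\nu$. For a fixed $(x,y)$, write $P=g(x;\theta)$ with $\theta\sim\nu$, and set
$$z=\mathbb EP=\phi(x),\quad \hat z_k=\hat\phi_k(x),\quad q=Q(z),\quad v=V(z),\quad \Lambda_k=\max\{\rho(z)-\rho(\hat z_k),-1\}.$$
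If $v=0$, then $\hat z_k=z$ almost surely, and we set $\Lambda_k=0$. Otherwise, Lemma 2(a) and $\mathbb E\|\hat z_k-z\|_2^2\le1/k$ give
$$\mathbb E(\Lambda_k)_+\le\frac2{v^2\sqrt k}.\tag{2}$$

### A.2 Proof of Proposition 1

Let $c_M=\frac12\psi(\frac1{2m})\ge0$. We claim that on $\Delta$,
$$\psi_+(Q)\le\rho\le\psi_+(Q)+c_M.$$
The first inequality follows from $V\le Q$. For the second, $V\ge Q/m$ gives $\rho\le\frac12[\psi(Q)+\psi(Q/m)]_+$. This is at most $c_M$ when $Q\ge1/2$. On $(0,1/2]$, the function $\psi(Q/m)-\psi(Q)$ has derivative $(\mu(Q)-\mu(Q/m))/Q\ge0$, so it is at most $2c_M$. This proves the claim.

Jensen's inequality now gives
$$\rho(\mathbb EP)\le\mathbb E\psi_+(Q(P))+c_M\le\mathbb E\rho(P)+c_M.$$
Averaging over the data yields $G_M(1)\le c_M$.

For equality, use a single label $y$ and the $m$ constant candidates $(e_y+e_j)/2$, $j\ne y$. Each has radius $0$, and their uniform mixture has radius $c_M$. $\square$

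### A.3 Proof of Theorem 2

We first bound the loss at a single subsample size.

**Lemma 3.** *Let $0<\delta<1$, and choose $A\ge1$ such that $1+2\log(1+t)\le\delta t$ for $t\ge A$. Fix $(x,y)$ with $0<v\le v_0$, and put*
$$X=Q(P)/v,\qquad T(h)=\mathbb E[X;X>h],\qquad H(h)=\mathbb E[X\min\{X/h,1\}].$$
*Then $0\le H\le m$, and for $0<\lambda\le k$,*
$$\mathbb E\Lambda_k\le\frac{\mu(v)}2\Big[\frac\lambda k+H(\lambda)-(1-\delta)\beta\,T(Amk)\Big].$$

*Proof.* We have $H\le\mathbb EX=q/v\le m$. By Lemma 2(b), $\Lambda_k$ is at most the right side of (1) with $z'=\hat z_k$. We bound its two terms. Let $P_i,X_i$ be the sampled copies of $P,X$.

*Total error.* Put $S=Q(\hat z_k)/q$. Then $\mathbb ES=1$ and $S\ge\sum_iX_i/(mk)$. The choice of $A$ gives
$$\kappa(S-1)\le S-1-(1-\delta)S\,\mathbf 1\{S>A\}.$$
If some $X_i>Amk$, then $S>A$. Therefore
$$\mathbb E\kappa(S-1)\le-\frac{1-\delta}m\,T(Amk).\tag{3}$$

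*Runner-up.* Let $U_i$ be the vector of wrong-class coordinates of $P_i/v$, so $\|U_i\|_2\le\|U_i\|_1=X_i$. Let $W$ be $\frac1k\sum_iU_i\mathbf 1\{X_i\le\lambda\}$ minus its expectation. Every coordinate of $\mathbb EU_i$ is at most $1$, so
$$\Big(\frac{V(\hat z_k)}v-1\Big)_+\le\|W\|_2+\sum_i\frac{X_i}k\mathbf 1\{X_i>\lambda\}.$$
Also,
$$\mathbb E\|W\|_2\le\sqrt{\frac{\mathbb E[X^2;X\le\lambda]}k}\le\frac\lambda k+\frac{\mathbb E[X^2;X\le\lambda]}\lambda.$$
Use subadditivity of $\kappa$, the bound $\kappa(t)\le t$, and the bound $\kappa(t)\le\delta t$ for $t\ge A$. They give
$$\mathbb E\,\kappa\Big(\Big(\frac{V(\hat z_k)}v-1\Big)_+\Big)\le\frac\lambda k+H(\lambda)-(1-\delta)T(Amk).\tag{4}$$

The right side of (3) is nonpositive, and $\mu(q)\ge\mu(v)$. Substituting (3) and (4) into (1) proves the lemma, since $\beta=1+1/m$. $\square$

The next two lemmas serve the lower bound.

**Lemma 4.** *Let $P$ be a random vector in a compact convex subset $C$ of the relative interior of $\Delta$, with independent copies $P_k$. For the label $y=M$,*
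$$G_M(K)\ge\inf_{w\in\Delta_K}\Big[\rho(\mathbb EP)-\mathbb E\rho\Big(\sum_kw_kP_k\Big)\Big].$$
*Instances with $d=1$ and inactive clipping suffice.*

*Proof.* The function $\rho$ is bounded and uniformly continuous on $C$. By uniform approximation, we may assume that $P$ has a finite range $S\subset C$.

Let $\Theta=\{1,\dots,N\}$ with $\nu$ uniform. For each $\omega\in S^N$, take an input $x_\omega\in\mathbb R$ with label $M$. Give it the probability that $N$ independent copies of $P$ equal $\omega$. Space these inputs $\ell$ apart, and set $f(\cdot;\theta)=\omega_\theta$ on the Voronoi cell of $x_\omega$.

As $\ell\to\infty$, we have $g(x_\omega;\theta)\to\omega_\theta$, and the radii stay bounded while the diameter grows. The ACR of an ensemble of distinct candidates with weights $w$ tends to $\mathbb E\rho(\sum_kw_kP_k)$, uniformly in $w$. Repeated candidates can be merged. The ACR of $\phi$ tends to $\mathbb E\rho(\frac1N\sum_{k\le N}P_k)$, which tends to $\rho(\mathbb EP)$ as $N\to\infty$. $\square$

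**Lemma 5.** *Let $b>1$, $0<\delta\le1/10$ and $c^2=2\log b/(1-\delta)$, with $c>0$. There is a random variable $X\ge0$ with mean $a\le\delta$ and*
$$T(h):=\mathbb E[X;X>h]=\exp\big(-(c+o(1))\sqrt{\log h}\big)\qquad(h\to\infty)$$
*that has the following property. For any $K$ and $w\in\Delta_K$, let $Z=\sum_kw_kX_k-a$, with $X_k$ independent copies of $X$, and let $\zeta=\mathbb EZ_+$. Then*
$$\zeta\ge\tfrac14T(2K),\qquad \mathbb E[Z;Z>\delta]\le(1/b+7\delta)\,\zeta.$$

*Proof.* Choose $0<a\le\delta^5$ so small that
$$\log\frac{\delta^3}\lambda\ge(1-\delta)\log\frac1{\delta^2\lambda}\qquad\text{for all }0<\lambda\le h_0:=a/\delta.\tag{5}$$
Define
$$T(h)=\exp\Big(-\sqrt{\log^2a+c^2\log_+(h/h_0)}\Big).$$
The density $-T'(h)/h$ on $(h_0,\infty)$ has total mass at most $a/h_0<1$. Give $X$ this density, and put the remaining mass at $0$. Then $\mathbb E[X;X>h]=T(h)$ and $\mathbb EX=a$.

Discard zero weights. Put $Y_k=w_kX_k$ and
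$$F(t)=\sum_k\mathbb E[Y_k;Y_k>t]=\sum_kw_kT(t/w_k).$$
This function is continuous, nonincreasing, positive and at most $a$. Hence some $\lambda\in(0,h_0]$ satisfies
$$u:=F(\lambda)=\delta\lambda.$$
Every $k$ has $\lambda/w_k\ge h_0$, since otherwise $\delta\lambda\ge w_kT(\lambda/w_k)=w_ka>\delta\lambda$. In particular, $\mathbb EY_k\le\delta\lambda$. The weights that are at least $1/(2K)$ sum to at least $1/2$, and $\lambda\le1$. Therefore $u\ge T(2K)/2$.

*Step 1: a lower bound on $\zeta$.* Let $E$ be the event that all $Y_k\le\lambda$. Then $\mathbb P(E)\ge1-u/\lambda=1-\delta$. Moreover,
$$\mathbb EY_k-\mathbb E[Y_k\mid Y_k\le\lambda]=\frac{\mathbb E[Y_k-\mathbb EY_k;Y_k>\lambda]}{\mathbb P(Y_k\le\lambda)}\ge(1-\delta)\,\mathbb E[Y_k;Y_k>\lambda].$$
By independence and $\mathbb EZ=0$,
$$\zeta=\mathbb E(-Z)_+\ge\mathbb E[-Z;E]\ge(1-\delta)^2u\ge u/2.\tag{6}$$
This proves the first assertion.

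*Step 2: decay of $F$.* Put $\tau=\delta^3>\lambda$ and $J=-\log T$. Suppose that $T(\tau/w_k)>\delta^2\lambda$. Since $\lambda/w_k\ge h_0$, the definition of $T$ and (5) give
$$J(\tau/w_k)-J(\lambda/w_k)=\frac{c^2\log(\tau/\lambda)}{J(\tau/w_k)+J(\lambda/w_k)}\ge\frac{c^2\log(\tau/\lambda)}{2\log(1/(\delta^2\lambda))}\ge\log b.$$
Thus every $k$ satisfies $T(\tau/w_k)\le T(\lambda/w_k)/b+\delta^2\lambda$. Summing with weights $w_k$ and using (6),
$$F(\tau)\le(1/b+\delta)u\le(1/b+5\delta)\zeta.$$

*Step 3: small summands.* Let $Z'$ be $\sum_kY_k\mathbf 1\{Y_k\le\tau\}$ minus its mean. Then
$$\mathbb EZ'^2\le\sum_k\mathbb E[Y_k^2;Y_k\le\tau]\le\lambda a+\tau u\le2\delta^3u\le4\delta^3\zeta.$$
Also, $Z\le Z'+\sum_kY_k\mathbf 1\{Y_k>\tau\}$ and $\mathbb P(Z>\delta)\le\zeta/\delta$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z;Z>\delta]\le\sqrt{4\delta^3\zeta\cdot\zeta/\delta}+F(\tau)\le(1/b+7\delta)\zeta.\qquad\square$$

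*Proof of Theorem 2.*

**Upper bound.** Take $\delta<1/2$ so small that $b=\beta(1-\delta)/(1+2\delta)>1$, and take $A$ as in Lemma 3. Given $n$, define
$$k_0=\lceil b^{2n}\rceil,\qquad k_{i+1}=k_i\lceil Amb^{i+1}/\delta\rceil,\qquad\lambda_i=b^{-i}k_i,\qquad\tau_i=Amk_i.$$
These numbers do not depend on the instance. They satisfy $\lambda_i\le\tau_i\le\delta\lambda_{i+1}$.

Fix a data point with $0<v\le v_0$, and write $H_i=H(\lambda_i)$. On $\{X\le\tau_i\}$ we have $X/\lambda_{i+1}\le\delta\min\{X/\lambda_i,1\}$. Hence $H_{i+1}\le T(\tau_i)+\delta H_i$. Since $\beta\le2$, Lemma 3 gives
$$\mathbb E\Lambda_{k_i}\le\frac{\mu(v)}2\big[b^{-i}+(1+2\delta)(H_i-bH_{i+1})\big].$$
Multiply by $b^i$ and sum. The $H$ terms telescope, and $\mu(v)<2$, so
$$\sum_{i=0}^nb^i\,\mathbb E\Lambda_{k_i}\le n+1+2m.$$
At a data point with $v>v_0$, (2) gives $\mathbb E\Lambda_{k_i}\le2v_0^{-2}b^{-n}$ for every $i$.

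Now average over $i\in\{0,\dots,n\}$ with weights proportional to $b^i$, and then over the data. Some $k\le k_n$ must satisfy
$$\mathbb E\,\mathbb E_{\mathcal D}\Lambda_k\le(n+1+2m+2v_0^{-2})\,b^{-n}.\tag{7}$$
Since $\mathcal A(\phi)-\mathcal A(\hat\phi_k)\le\mathbb E_{\mathcal D}\Lambda_k$, this bounds $G_M(k_n)$. The same bound applies to the clipped ACR if $\rho(\phi(x))\le D-1$ almost surely, because then $\rho(z)-\min\{\rho(\hat z_k),D\}\le\Lambda_k$.

Finally, $\log k_n=\frac12n^2\log b+O_{\delta,M}(n)$. The largest $n$ with $k_n\le K$ therefore satisfies $n\log b=\sqrt{2\log b\log K}+O_{\delta,M}(1)$. Let $K\to\infty$ and then $\delta\to0$.

**Lower bound.** Fix $b>\beta$. Choose $\delta\le1/10$ so small that $c_0=1-\beta/b-19\delta>0$, and take $X,a,T,c$ from Lemma 5. Let $v=K^{-3}$.

Define $P$ by giving class $1$ probability $v(1-a+\min\{X,K^2\})$, giving each of the classes $2,\dots,m$ probability $v$, and giving class $M$ the rest. For large $K$, Lemma 4 applies and $Q(P)<1/2$. Also $\rho(\mathbb EP)\ge\frac12[\psi(mv)+\psi(v)]$.

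Fix $w\in\Delta_K$, and put $\tilde Z=\sum_kw_k\min\{X_k,K^2\}-a$. Since $m\ge2$, the vector $\sum_kw_kP_k$ has
$$Q=v(m+\tilde Z),\qquad V=v(1+\tilde Z_+).$$
By Lemma 1(a),
$$\rho(\mathbb EP)-\mathbb E\rho\Big(\sum_kw_kP_k\Big)\ge\frac{\mu(v)}2\,\mathbb E\Psi(\tilde Z),\qquad\Psi(t)=\log(1+t_+)+\frac{\mu(mv)}{\mu(v)}\log\Big(1+\frac tm\Big).$$
For large $K$, the ratio $\mu(mv)/\mu(v)$ lies in $[1,1+\delta]$, so $\Psi$ is $2$-Lipschitz on $[-\delta,\infty)$. With $Z$ as in Lemma 5, it follows that $\mathbb E\Psi(\tilde Z)\ge\mathbb E\Psi(Z)-2T(K^2)$.

Put $\zeta'=\mathbb E[Z;Z>\delta]\le\zeta$. Restricting to $0<Z\le\delta$ gives
$$\mathbb E\log(1+Z_+)\ge(1-\delta)(\zeta-\zeta').$$
The function $t-\log(1+t)$ is at most $t^2$ for $|t|\le\delta$, and at most $t$ for $t\ge0$. Since $\mathbb EZ=0$, $Z\ge-\delta$ and $\mathbb E|Z|=2\zeta$,
$$\mathbb E\log(1+Z/m)\ge-\zeta'/m-2\delta\zeta.$$
Combining these bounds with Lemma 5,
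$$\mathbb E\Psi(Z)\ge\zeta-\beta\zeta'-5\delta\zeta\ge c_0\zeta\ge\frac{c_0}4T(2K).$$
This holds for every $w$, so Lemma 4 yields
$$G_M(K)\ge\frac{\mu(K^{-3})}2\Big[\frac{c_0}4T(2K)-2T(K^2)\Big]=\exp\big(-(c+o(1))\sqrt{\log K}\big).$$
Here we used $T(K^2)=o(T(2K))$ and $\mu(K^{-3})\sim(6\log K)^{-1/2}$. Letting $\delta\to0$ and then $b\downarrow\beta$ sends $c$ to $\sqrt{2\log\beta}$. $\square$

### A.4 Proof of Theorem 3

**Lemma 6.** *Let $\bar X_k$ be the sample means of i.i.d. nonnegative random variables with mean $1$. Then*
$$\sum_{k\ge1}\frac1k\,\mathbb E\log_+\bar X_k\le\frac{\pi^2}6.$$

*Proof.* For any random walk $S_k$ with i.i.d. real steps,
$$\mathbb P(S_k\le0\text{ for all }k\ge1)=\exp\Big(-\sum_{k\ge1}\frac{\mathbb P(S_k>0)}k\Big)$$
(Spitzer, 1956; Feller, 1971, §XII.7). Sample means form a reverse martingale, so Doob's inequality gives $\mathbb P(\sup_k\bar X_k>t)\le1/t$. For $t>1$, taking $S_k=k(\bar X_k-t)$ yields
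$$\sum_k\frac{\mathbb P(\bar X_k>t)}k\le-\log(1-1/t).$$
Integrate against $dt/t$ over $(1,\infty)$. The right side becomes $\int_0^1-\log(1-s)\,ds/s=\pi^2/6$. $\square$

*Proof of Theorem 3.* Let $K$ be large in terms of $M$, and put $L=\log K$.

**Upper bound.** The map $r\mapsto\gamma(\min\{r,D\})$ is nondecreasing and $1$-Lipschitz. Therefore
$$\mathcal I_\gamma(\phi)-\mathcal I_\gamma(\hat\phi_k)\le\mathbb E_{\mathcal D}(\Lambda_k)_+.$$
Draw an integer $k\in[\sqrt K,K]$ with probability proportional to $1/k$. The normalizing sum is at least $L/3$.

At a data point with $v>K^{-1/16}$, (2) gives $\mathbb E(\Lambda_k)_+\le2K^{-1/8}\le L^{-3/2}$.

Suppose instead that $0<v\le K^{-1/16}$. Then $v\le v_0$ and $\mu(v)\le\mu(q)\le1/\psi(mv)\le4/\sqrt L$. Almost surely, both $Q(\hat z_k)/q$ and $V(\hat z_k)/v$ are at most $\max_j\hat z_{k,j}/z_j$, where $j$ ranges over the wrong classes with $z_j>0$. By (1),
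$$(\Lambda_k)_+\le\frac8{\sqrt L}\sum_j\log_+\frac{\hat z_{k,j}}{z_j}.$$
By Lemma 6, the expectation over $k$ and the sample is at most
$$\frac8{\sqrt L}\cdot m\cdot\frac{\pi^2}6\cdot\frac3L=\frac{4\pi^2m}{L^{3/2}}.$$
Averaging over the data shows that some $k\le K$ satisfies
$$\mathbb E\,\mathbb E_{\mathcal D}(\Lambda_k)_+\le4\pi^2mL^{-3/2}.\tag{8}$$

**Lower bound.** Choose $N=2^n$ with $8K\le N<16K$. Let $\Theta$ be the field with $N$ elements, and fix subsets $B_i\subset\Theta$ of size $N2^{-i}$. Let $\Omega$ be the set of triples $\omega=(i,a,b)$ with $1\le i\le n$, $a\in\Theta\setminus\{0\}$ and $b\in\Theta$. Then $|\Omega|\le N^3$. Put
$$X_\theta(\omega)=2^i\,\mathbf 1\{a\theta+b\in B_i\}.$$
For every $\omega$, the average of $X_\theta(\omega)$ over $\theta$ is $1$.

Set $D=\sqrt{24\log N}$. The inputs are $x_\omega=De_\omega/\sqrt2\in\mathbb R^\Omega$, equally likely and all with label $M$. They form a set of diameter $D$. Choose $v$ with $\frac12[\psi(mv)+\psi(v)]=D$. Then $\psi(mv)\le D\le\psi(v)$, so $v\le N^{-12}$.

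Let $\omega(x)$ be the index of the largest coordinate of $x$, with ties broken in a fixed order. Give each wrong class the probability $f_j(x;\theta)=vX_\theta(\omega(x))$, and give class $M$ the rest. This is valid because $mvN\le1/2$. The uniform mixture is the constant $(v,\dots,v,1-mv)$, so its clipped ACR equals $D$.

Consider a model in $\mathscr S_K$ with weights $(w_\theta)$, and put $S(\omega)=\sum_\theta w_\theta X_\theta(\omega)$. Gaussian noise changes the index of the largest coordinate of $x_\omega$ with probability at most $N^3(1-\Phi(D/2))\le1/2$. Hence, if $S(\omega)\ge4$, every wrong class has smoothed probability at least $2v$ at $x_\omega$. Since $\mu(mv)\ge R(D)\ge1/(2D)$, Lemma 1(a) shows that the radius there is at most $D-\frac{\log2}{4D}$. At every other input, the clipped radius is at most $D$.

It remains to bound $\mathbb P(S\ge4)$. Put
$$t_i=2^{-i}\,\#\{\theta:w_\theta\ge2^{2-i}\}\le\tfrac14.$$
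Given $i$, each event $\{a\theta+b\in B_i\}$ has probability $2^{-i}$. For $\theta\ne\theta'$, the pair $(a\theta+b,a\theta'+b)$ is uniform over pairs of distinct elements, so two such events have joint probability at most $4^{-i}$. Bonferroni's inequality gives
$$\mathbb P(S\ge4\mid i)\ge t_i-t_i^2/2\ge t_i/2.$$
If $w_\theta\ge1/(2K)$, the least $i$ with $w_\theta\ge2^{2-i}$ satisfies $i\le n$ and $2^{-i}>w_\theta/8$. These weights sum to at least $1/2$, so $\sum_it_i\ge1/16$. Thus $\mathbb P(S\ge4)\ge1/(32n)$, and the gap is at least
$$\frac{\log2}{128\,nD}\ge\frac c{(\log K)^{3/2}}$$
for an absolute constant $c>0$. $\square$

### A.5 Proof of Corollary 1

Let $\varepsilon\le1$. For $\mathcal A$ put $Y=\mathbb E_{\mathcal D}\Lambda_k$, and for $\mathcal I_\gamma$ put $Y=\mathbb E_{\mathcal D}(\Lambda_k)_+$. In both cases $Y\ge-1$, and $Y$ bounds the loss of $\hat\phi_k$. By (7) or (8), some $k$ within the stated size bound has $\mathbb EY\le\varepsilon/2$. Markov's inequality applied to $Y+1$ gives $\mathbb P(Y\le\varepsilon)\ge\varepsilon/4$.

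Split the pool into blocks of $\lceil2Bk\rceil$ candidates. Accept each candidate $\theta$ with probability $B^{-1}\frac{d\nu}{dp}(\theta)$. The accepted candidates are i.i.d. from $\nu$, independently of the acceptance times. The expected waiting time for $k$ acceptances is $Bk$, so a block contains $k$ of them with probability at least $1/2$.

Each block therefore supplies a suitable subensemble with probability at least $\varepsilon/8$, and $\lceil8\varepsilon^{-1}\log(1/\eta)\rceil$ blocks suffice. The extra factor $O(1/\varepsilon)$ is absorbed in $K_\varepsilon$. $\square$
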